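# A Short Proof of Convergence for Primal-Dual Network Utility Maximization Under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Zheng, and Chiang stated that the primal-dual algorithm for network utility maximization (NUM) converges with probability one when its gradient estimates are asymptotically unbiased. We give a short, self-contained proof of this theorem. The setting is theirs: a compact convex set of rates, smooth strictly concave utilities, smooth convex constraints, and strong duality with an attained dual optimum. The step sizes are square summable but not summable, the noise has bounded conditional variance, and the step-weighted biases are summable. We show that the rates converge to the optimum and that the prices converge to a single optimal price vector, even when optimal prices are not unique. The proof applies one elementary lemma, on the limit points nearest to a given point, twice. It needs no limiting differential equation, invariance principle, or excursion analysis. The only limit theorem taken from probability is the convergence of $L^2$-bounded martingales.**

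***Index Terms*—Limit points, network utility maximization, noisy feedback, primal-dual algorithm, stochastic approximation.**

## I. Introduction

### A. Motivation

In a distributed NUM algorithm, sources adjust their rates and links adjust their prices using measured, and hence noisy, gradients. The main theorem of Zhang, Zheng, and Chiang [1, Th. 3.1] asserts that such an algorithm still reaches the optimum almost surely.

The obstacle to a quick proof is that the Lagrangian is strictly concave in the rates but only affine in the prices. The squared distance to a saddle point has nonpositive drift, but the drift can vanish at points with the right rates and the wrong prices. A proof must therefore explain why the iterates do not accumulate at such points. We give a direct explanation using Euclidean geometry.

### B. Overview of Results

We prove [1, Th. 3.1] under the conditions listed in Sections II and III. We do not need its assumptions that the noise is independent across iterations and that the set of optimal prices is compact. Boundedness of the prices is proved rather than assumed.

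The argument rests on the following fact. *For every comparison point, one of the nearest limit points of the iterates satisfies the saddle inequality against that point.* This becomes useful whenever a prescribed limit point can be made the only nearest one, which we arrange twice.

1. The limit points lie on a sphere about a saddle point. Comparing with the midpoint of a radius shows that their rates are optimal.
2. The limit points now all have the same rates. Comparing with points that differ from a given limit point only in the rates shows that its prices are optimal.

### C. Related Work

The algorithm is a noisy form of the Arrow–Hurwicz method [2], whose stochastic versions go back at least to [3]. Three approaches are relevant here.

*Recurrence and local analysis.* The proof in [1] first shows that the iterates visit each neighborhood of the saddle set infinitely often, and then bounds their excursions. Its first step uses a drift that is uniformly negative outside the neighborhood. This property can fail, as the example in Section III-B shows. We use no intermediate result of [1].

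*The ODE method.* The standard route to convergence of both rates and prices is to bound the iterates, pass to a projected differential equation [4], and apply an invariance principle. Yi, Lei, and Hong [5] follow it for a closely related resource allocation algorithm. The primal-dual flow is analyzed in [6], [7], and the discontinuity caused by projection is treated carefully in [7]. The passage to the flow requires an equicontinuity argument, for which see [8]. Our Lemma A.2 replaces the equicontinuity argument, the identification of the limit equation, and the invariance principle. The order of our deductions, rates first and prices second, is that of these LaSalle-type proofs.

*Almost supermartingales.* Discrete-time arguments in the style of Robbins and Siegmund [9] have been applied to related saddle-point recursions in [10], [11]. The technique makes the distance to a saddle point converge and the weighted Lagrangian gaps summable. Under a strict monotonicity condition this suffices; see [12, Th. 4.1] for the extragradient method. Here the gap can vanish at nonoptimal prices, so a further argument is needed.

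Several of our ingredients are classical. The one-step inequality with an arbitrary comparison point is standard [13], and our boundedness argument is a pathwise version of that in [9]. Limit sets lying on spheres appear in [14], and our last step is Opial's argument [15]. Lemma A.2 is related to the fluctuation lemma of [16] and to nearest-point tests for invariant sets [17]. The contribution of this paper is the use of that lemma with the two comparison points above, which we have not seen elsewhere.

### D. Organization

Section II describes the problem and the algorithm. Section III states the theorem and outlines its proof, and Section IV concludes. The Appendix contains the complete proof.

## II. Problem Formulation

### A. Rate Control via NUM

A network has $S$ sources and $m$ links. The rate vector $x$ ranges over a compact convex set $\mathcal D\subset\mathbb R^S$, such as the box $\prod_s[0,M_s]$ of [1]. The problem is

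$$
\max_{x\in\mathcal D}\ U(x)=\sum_s U_s(x_s)\quad\text{subject to}\quad f_l(x)\le c_l,\quad l=1,\dots,m. \tag{1}
$$

On $\mathcal D$, the function $U$ is strictly concave, each $f_l$ is convex, and all are continuously differentiable. For logarithmic utilities this means that $\mathcal D$ excludes zero rates, where the gradient is undefined.

For prices $\lambda\in\mathbb R^m_+$, define the Lagrangian and the dual function by

$$
L(x,\lambda)=U(x)+\sum_l\lambda_l\,(c_l-f_l(x)),\qquad Q(\lambda)=\max_{x\in\mathcal D}L(x,\lambda).
$$

The constraints enforced by projection are kept in the definition of $Q$, as in [1, eq. (22)]. Let $\Phi$ be the set of minimizers of $Q$ on $\mathbb R^m_+$.

We assume *strong duality*: (1) has a solution $x^*$, the set $\Phi$ is nonempty, and $\min Q=U(x^*)$. Then

$$
L(x,\lambda^*)\le U(x^*)\le L(x^*,\lambda)\qquad(x\in\mathcal D,\ \lambda\in\mathbb R^m_+,\ \lambda^*\in\Phi). \tag{2}
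$$

### B. The Primal-Dual Algorithm Under Noisy Feedback

Write

$$
z=(x,\lambda),\qquad \mathcal Z=\mathcal D\times\mathbb R^m_+,\qquad F(z)=\big(\nabla_xL(z),\,-\nabla_\lambda L(z)\big).
$$

Let $\Pi$ be the Euclidean projection onto $\mathcal Z$. Starting from any $z_0\in\mathcal Z$, the algorithm [1, eqs. (9), (10)] is

$$
z_{n+1}=\Pi\,[\,z_n+\epsilon_ng_n\,], \tag{3}
$$

where $z_n=(x_n,\lambda_n)$, the step sizes $\epsilon_n$ are deterministic, and $g_n$ is a random estimate of $F(z_n)$.

## III. Stochastic Stability of the Primal-Dual Algorithm

### A. Structure of the Estimation Error

Let $\{\mathcal F_n\}$ be a filtration to which $\{z_n\}$ is adapted, for instance the one it generates, and put $E_n=E[\,\cdot\mid\mathcal F_n]$. The error $e_n=g_n-F(z_n)$ is the sum of a bias and a noise term:

$$
b_n=E_ng_n-F(z_n),\qquad w_n=g_n-E_ng_n.
$$

We may assume that $g_n$ is $\mathcal F_{n+1}$-measurable. Indeed, (3) says that

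$$
(z_n+\epsilon_ng_n-z_{n+1})^T(v-z_{n+1})\le0
$$

for all $v$ in a countable dense subset of $\mathcal Z$. These inequalities are affine in $g_n$ with $\mathcal F_{n+1}$-measurable coefficients, so they remain true when $g_n$ is replaced by $E_{n+1}g_n$. The replacement preserves the iterates and $b_n$, and does not increase $E_n\|w_n\|^2$.

### B. The Asymptotically Unbiased Case

The following are the conditions of [1] in vector form, with their original labels. The independence condition A1 is omitted.

**A2.** *Step sizes:* $\epsilon_n>0$, $\sum_n\epsilon_n=\infty$, and $\sum_n\epsilon_n^2<\infty$.

**A3.** *Bias:* $\sum_n\epsilon_n\|b_n\|<\infty$ with probability one.

**A4.** *Noise:* $\sup_nE_n\|w_n\|^2<\infty$ with probability one.

The bounds in A3 and A4 may depend on the sample path.

***Theorem 3.1:*** In the setting of Section II, suppose that A2–A4 hold. Then, with probability one, $x_n\to x^*$ and $\lambda_n$ converges to a (possibly random) point of $\Phi$.

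*Sketch of the proof:* Step I shows that the iterates are bounded and that the errors in the usual distance inequality form a convergent series. The rest is deterministic. Step II proves the nearest-limit-point lemma. Step III applies it once to the rates and once to the prices. The details are in the Appendix.

*Remarks:* 1) The drift toward one saddle point cannot identify the prices. Take one source and one link, with $\mathcal D=[0,2]$, $U(x)=\log(1+x)$, and the constraint $x\le1$. The unique saddle point is $z^*=(1,\tfrac12)$, and

$$
F(z)^T(z-z^*)=-\frac{(x-1)^2}{2(1+x)}.
$$

This is the function $G$ of [1, eq. (56)]. It vanishes at $(1,\lambda)$ for every $\lambda\ge0$, so it is not bounded away from zero outside a small neighborhood of $z^*$, as Step I of that proof requires. Our proof obtains the missing information from comparison points that are not saddle points.

2) Projection enters the proof only through nonexpansiveness. Optima on the boundary, inactive links, and nonunique prices need no separate treatment.

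## IV. Conclusion

Under strong duality, strict concavity on a compact rate set, and A2–A4, almost sure convergence of the primal-dual algorithm follows from one distance inequality and two choices of comparison point. We have not addressed the other topics of [1], namely persistent bias, rates of convergence, and two time-scale algorithms.

## Appendix

### Proof of Theorem 3.1

We use the theorem that a martingale with bounded second moments converges almost surely [18, Sec. 12.1].

For $z=(x,\lambda)$ and $v=(y,\mu)$ in $\mathcal Z$, define the continuous function

$$
B(z,v)=L(y,\lambda)-L(x,\mu).
$$

Then $B(z,z)=0$. By (2), $B(z,z^*)\ge0$ whenever $z^*\in\{x^*\}\times\Phi$. Fix one such point $z^*=(x^*,\lambda^*)$.

Since $L$ is concave in the rates and affine in the prices,

$$
F(z)^T(z-v)\le[L(x,\lambda)-L(y,\lambda)]-[L(x,\lambda)-L(x,\mu)]=-B(z,v).
$$

Nonexpansiveness of $\Pi$ therefore gives, for every $v\in\mathcal Z$,

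$$
\|z_{n+1}-v\|^2\le\|z_n-v\|^2-2\epsilon_nB(z_n,v)+r_n(v), \tag{4}
$$

where

$$
r_n(v)=2\epsilon_ne_n^T(z_n-v)+\epsilon_n^2\|g_n\|^2 .
$$

**Step I: Removing the noise.**

***Lemma A.1:*** With probability one, $\{z_n\}$ is bounded and $\sum_nr_n(v)$ converges for all $v\in\mathcal Z$ simultaneously.

*Proof:* Let $\{h_n\}$ be any adapted sequence of vectors that is almost surely bounded. We first show that, almost surely,

$$
\sum_n\epsilon_n^2\|e_n\|^2<\infty\qquad\text{and}\qquad\sum_n\epsilon_nh_n^Te_n\ \text{ converges.} \tag{5}
$$

It suffices to prove this with $b_n$ and with $w_n$ in place of $e_n$. For $b_n$ it follows from A3.

For $w_n$, fix an integer $K$ and let $I_n$ be the indicator of the $\mathcal F_n$-measurable event $\{\|h_n\|\le K,\ E_n\|w_n\|^2\le K\}$. Then

$$
E\sum_n\epsilon_n^2I_n\|w_n\|^2\le K\sum_n\epsilon_n^2<\infty,
$$

and the partial sums of $\sum_n\epsilon_nI_nh_n^Tw_n$ form a martingale with second moments at most $K^3\sum_n\epsilon_n^2$. Both series thus converge almost surely. On almost every path, some $K$ makes every $I_n$ equal to $1$. This proves (5).

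Put $W_n=1+\|z_n-z^*\|^2$. The set $\mathcal D$ is compact, and $F$ is affine in $\lambda$ with coefficients continuous in $x$. Hence $\|F(z_n)\|^2\le CW_n$ for a constant $C$. Using $\log t\le t-1$ and (4) with $v=z^*$, we get

$$
\log\frac{W_{n+1}}{W_n}\le\frac{r_n(z^*)}{W_n}\le2\epsilon_ne_n^T\frac{z_n-z^*}{W_n}+2\epsilon_n^2\big(C+\|e_n\|^2\big).
$$

The vectors $(z_n-z^*)/W_n$ have norm at most $1$. By (5), the right side is the general term of an almost surely convergent series. So $\{W_n\}$, and with it $\{z_n\}$, is almost surely bounded.

It follows that $\sum_n\epsilon_n^2\|g_n\|^2<\infty$ almost surely. Applying (5) with $h_n=z_n$, and with $h_n$ equal to each coordinate vector, shows that $\sum_n\epsilon_ne_n^Tz_n$ and $\sum_n\epsilon_ne_n$ also converge almost surely. None of these three series depends on $v$, and $\sum_nr_n(v)$ is a linear combination of them. $\square$

From now on, fix a sample path on which the conclusions of Lemma A.1 hold. For $v\in\mathcal Z$, put

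$$
a_n(v)=\|z_n-v\|^2+\sum_{k\ge n}r_k(v).
$$

This sequence is bounded and differs from $\|z_n-v\|^2$ by $o(1)$. Inequality (4) becomes

$$
a_{n+1}(v)\le a_n(v)-2\epsilon_nB(z_n,v). \tag{6}
$$

For $v\in\{x^*\}\times\Phi$, the sequence $a_n(v)$ is therefore nonincreasing. Hence

$$
\|z_n-v\|\ \text{ converges for every }v\in\{x^*\}\times\Phi. \tag{7}
$$

**Step II: Nearest limit points.** Let $\Omega$ be the set of limit points of $\{z_n\}$. It is a nonempty compact subset of $\mathcal Z$.

***Lemma A.2:*** For every $v\in\mathcal Z$, some point $u$ of $\Omega$ nearest to $v$ satisfies $B(u,v)\le0$.

*Proof:* Let $d$ be the distance from $v$ to $\Omega$, so that $\liminf_na_n(v)=d^2$. Given $j\ge1$, choose $k\ge j$ with $a_k(v)\le d^2+1/j$. Let $n_j$ be the first $n\ge k$ with $B(z_n,v)\le1/j$. Such an $n$ exists, since otherwise (6) and $\sum_n\epsilon_n=\infty$ would give $a_n(v)\to-\infty$.

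By (6), $a_n(v)$ does not increase between times $k$ and $n_j$, so $a_{n_j}(v)\le d^2+1/j$. Any limit point $u$ of $\{z_{n_j}\}$ thus lies in $\Omega$ and satisfies $\|u-v\|\le d$ and $B(u,v)\le0$. $\square$

**Step III: Two comparison points.** Let $\bar z=(\bar x,\bar\lambda)$ be any point of $\Omega$.

*The rates.* By (7), $\Omega$ lies on a sphere with center $z^*$ and some radius $R\ge0$. Take $v=(\bar z+z^*)/2$. The parallelogram law gives

$$
\|u-v\|^2=\tfrac12\|u-\bar z\|^2+\tfrac14R^2\qquad(u\in\Omega),
$$

so $\bar z$ is the only point of $\Omega$ nearest to $v$. Lemma A.2 and the concavity of $B(\bar z,\cdot)$ yield

$$
0\ \ge\ B(\bar z,v)\ \ge\ \tfrac12B(\bar z,\bar z)+\tfrac12B(\bar z,z^*)\ \ge\ 0 .
$$

Since $L(\cdot,\bar\lambda)$ is strictly concave, the middle inequality is strict unless $\bar x=x^*$. Hence $\bar x=x^*$ and $B(\bar z,z^*)=0$. The latter equation reads

$$
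L(x^*,\bar\lambda)=L(x^*,\lambda^*). \tag{8}
$$

As $\bar z$ was arbitrary, $\Omega\subset\{x^*\}\times\mathbb R^m_+$.

*The prices.* Take $v=(y,\bar\lambda)$ with any $y\in\mathcal D$. For $u=(x^*,\lambda)\in\Omega$,

$$
\|u-v\|^2=\|x^*-y\|^2+\|\lambda-\bar\lambda\|^2,
$$

so $\bar z$ is again the only nearest point. Lemma A.2 gives $L(y,\bar\lambda)\le L(x^*,\bar\lambda)$. Maximizing over $y$ and using (8), we obtain

$$
Q(\bar\lambda)=L(x^*,\bar\lambda)=L(x^*,\lambda^*)\le Q(\lambda^*).
$$

Thus $\bar\lambda\in\Phi$.

Now (7) applies to $v=\bar z$. The sequence $\|z_n-\bar z\|$ converges, and its limit is $0$ because $\bar z$ is a limit point. Therefore $z_n\to(x^*,\bar\lambda)$ with $\bar\lambda\in\Phi$. $\blacksquare$
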